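\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbf G}
\newcommand{\g}{\mathfrak g}
\newcommand{\pr}{\mathbb P}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\W}{\mathcal W_d}
\newcommand{\Ss}{\mathcal S}
\DeclareMathOperator{\mrp}{mrp}
\DeclareMathOperator{\vrp}{vrp}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bf A Short Proof of Local Output Regulation\\
for Systems on Matrix Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textbf{We give a short proof of the local stability theorem of de Marco,
Marconi, Hamel and Mahony for an internal-model regulator on a matrix Lie
group. As in their work, the output cost is locally positive definite, the
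reference velocity comes from a linear oscillator, and the exosystem evolves
in a compact invariant set. If the oscillator is observable, the closed loop
shrinks every small error by a fixed factor in one unit of time. This gives
local exponential stability, with no nonlinear Lyapunov function and no
invariance principle. Observability is not listed in the 2016 statement, but
it is necessary: without it the target set is stable but not attractive,
although the output errors still decay exponentially from nearby initial
states.}
\end{abstract}

\section{Introduction}

An output regulator has to follow every reference produced by a given
autonomous system, the exosystem. The classical solution is to place a model
of the exosystem inside the controller, both for linear plants \cite{FW} and
for nonlinear ones \cite{IB}. When the state is an attitude or a pose, plant
and exosystem evolve on a Lie group, and the model has to respect that
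structure.

Constant unknown velocities on Lie groups have been treated by integral action
\cite{MHM,ZSL} and by bias observers \cite{KTML,Chang}. De Marco, Marconi,
Hamel and Mahony \cite{dM} allowed velocities generated by a linear oscillator;
see also the later journal article \cite{dMj} and thesis \cite{thesis}. The
main result of \cite{dM}, Theorem~1, asserts that the set of perfectly
regulated states is locally asymptotically stable. Its proof differentiates a
nonlinear Lyapunov function and then refers to a LaSalle argument in
\cite{MHM}. To complete that route, one has to construct a compact invariant
sublevel set, exclude further critical points of the cost in it, and identify
the largest invariant set on which the dissipation vanishes. For the related
bias observer, Khosravian et al.\ \cite[Theorem~5.1]{KTML} apply Barbalat's
lemma twice. In both papers exponential stability requires a second argument,
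which in \cite{dM} is given for $\SO(3)$ and rests on a
persistency-of-excitation theorem \cite{LP}.

This paper replaces these steps by one observation. In a suitable norm, every
nonzero solution of the \emph{linearised} closed loop is strictly smaller at
time $1$ than at time $0$. By compactness it is smaller by a fixed factor, and
by Taylor's formula so are small solutions of the nonlinear loop. No stability
theorem is invoked, and the exponential rate comes with the argument.

The observation requires the oscillator to be observable. This hypothesis is
absent from \cite[Theorem~1]{dM}, and that theorem is false without it. Under
the two assumptions of \cite{dM} we prove its conclusion, in exponential form,
in every case in which it is true, and we describe the remaining cases. Our
comparisons refer to the arXiv text \cite{dM}. We have not consulted the full
texts of \cite{MHM,dMj,thesis}, and we claim no priority for the observability
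condition.

The ingredients are known, and the contribution is the short route through
them. Our squared norm is, up to a factor, the quadratic part of the Lyapunov
function of \cite{dM}. Linearisations of the same form appear in
\cite[Proposition~1]{dM} and \cite[Theorem~5.3]{KTML}. Deducing decay from the
observability of a dissipation term is a standard idea of adaptive control
\cite{Anderson,MN} and is the linear counterpart of LaSalle's argument.
Criteria that ask for decrease only at sampled times are studied in \cite{AP}.

Section~\ref{sec:problem} fixes the notation and the problem.
Section~\ref{sec:main} contains the theorem and its proof.
Section~\ref{sec:so3} specialises it to rotations.

\section{Notation and Problem Formulation}\label{sec:problem}

\subsection{Notation and basic facts}

Let $\G$ be a matrix Lie group, that is, a closed subgroup of
$\mathrm{GL}(n,\R)$, with Lie algebra $\g$ of dimension $\kappa$. Matrices
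carry the inner product $\langle A_1,A_2\rangle=\tr(A_1^\top A_2)$. We write
$|\cdot|$ for Euclidean norms, ${}^*$ for adjoints of linear maps, and $\pr$
for the orthogonal projection onto $\g$. Fix a linear isomorphism
$\mrp:\R^\kappa\to\g$ with inverse $\vrp$, and let $Q$ be the Gram matrix
defined by $a^\top Qb=\langle\mrp(a),\mrp(b)\rangle$.

A pair $(C,S)$ is \emph{observable} if $C\exp(St)v=0$ for all $t\in[0,1]$
implies $v=0$. This is equivalent to the Kalman rank condition.

The proof uses two textbook facts.
\begin{itemize}
\item[(F1)] The map $\exp x=I+x+O(|x|^2)$ is a diffeomorphism from a
neighbourhood of $0$ in $\g$ onto a neighbourhood of $I$ in $\G$
\cite[Ch.~3]{Hall}.
\item[(F2)] The flow of a smooth vector field is a smooth function of time and
initial state, with open domain. Its derivative with respect to the initial
state solves the linearised equation \cite[Ch.~V]{Hartman}.
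\end{itemize}

\subsection{Problem formulation}

The plant and the exosystem are
\begin{equation}\label{eq:plant}
\dot X=XU,\qquad\qquad
\dot X_d=\mrp(Cw)X_d,\qquad \dot w=Sw,
\end{equation}
where $X,X_d\in\G$, the input is $U\in\g$, and $w\in\R^m$. The matrices
$C\in\R^{\kappa\times m}$ and $S=-S^\top\in\R^{m\times m}$ are constant. Given
$X_r\in\G$ and vectors $\mathring y_1,\dots,\mathring y_\nu\in\R^n$, the
measurements, their desired values and the output errors are
\[
y_i=X^{-1}X_d\,\mathring y_i,\qquad y_i^r=X_r\mathring y_i,\qquad
e_i=y_i^r-y_i .
\]
The group error $E=X^{-1}X_dX_r^{-1}$, called $E_r$ in \cite{dM}, satisfies
$y_i=Ey_i^r$. The two assumptions of \cite{dM} are the following.

\begin{assum}\label{as:cost}
The cost $\ell(E)=\frac12\sum_{i}|y_i^r-Ey_i^r|^2$ is positive for all
$E\ne I$ in some neighbourhood of $I$ in $\G$.
\end{assum}

\begin{assum}\label{as:compact}
The exosystem state $(X_d,w)$ ranges over a nonempty compact invariant set
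$\W\subset\G\times\R^m$.
\end{assum}

\section{The General Output Regulation Result}\label{sec:main}

The regulator of \cite{dM} has state $\delta\in\R^m$ and gains $k_p,k_I>0$:
\begin{equation}\label{eq:regulator}
\begin{aligned}
U&=X^{-1}\mrp(C\delta)X-k_p\,g,
& g&=\sum_{i=1}^\nu\pr\big(e_iy_i^\top\big),\\
\dot\delta&=S\delta+C^\top Q\vrp(\beta),
& \beta&=-k_I\sum_{i=1}^\nu\pr\big(X^{-\top}e_iy_i^\top X^\top\big).
\end{aligned}
\end{equation}
The closed loop evolves on $\G\times\R^m\times\W$, and its target is the
compact set
\[
\Ss=\{(X,\delta,(X_d,w))\in\G\times\R^m\times\W:\
X^{-1}X_d=X_r,\ \delta=w\}.
\]
Put $\theta=w-\delta$ and $d=|E-I|+|\theta|$. In the coordinates
$(E,\theta,(X_d,w))$ we have $\Ss=\{I\}\times\{0\}\times\W$, so the sets
$\{d<r\}$ form a basis of neighbourhoods of $\Ss$.

\begin{thm}\label{thm:main}
Consider the closed loop \eqref{eq:plant}, \eqref{eq:regulator} with any gains
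$k_p,k_I>0$, and let Assumptions~\ref{as:cost} and~\ref{as:compact} hold. All
the errors $e_i$ vanish on $\Ss$. Moreover:
\begin{itemize}
\item[(a)] If $(C,S)$ is observable, then $\Ss$ is locally exponentially
stable, and hence locally asymptotically stable. That is, there are
$r,K,\lambda>0$ such that every solution with $d(0)\le r$ exists for all
$t\ge0$ and satisfies $d(t)\le K\exp(-\lambda t)\,d(0)$.
\item[(b)] If $(C,S)$ is not observable, then $\Ss$ is stable but not locally
attractive. Along solutions starting close enough to $\Ss$, the quantities
$E-I$, $e_i$ and $C(w-\delta)$ still tend to zero exponentially.
\end{itemize}
\end{thm}

Part (a) contains the conclusion of \cite[Theorem~1]{dM}, and part (b) shows
that its extra hypothesis cannot be removed. For a concrete case, take
$\G=\SO(2)$, $\mathring y_1=(1,0)^\top$, $S=0\in\R^{2\times2}$, $C=[1\ \ 0]$
and $\W=\{(I,0)\}$. Both assumptions hold, but the second component of
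$w-\delta$ is constant.

\begin{proof}
Since $e_i=(I-E)y_i^r$, the errors vanish on $\Ss$. We prove (a) in three
steps.

\medskip\noindent\emph{Step 1: linearisation.}
Define $B:\R^m\to\g$ by $Bv=X^{-1}\mrp(Cv)X$. For every $v\in\R^m$,
\[
v^\top C^\top Q\vrp(\beta)=\langle\mrp(Cv),\beta\rangle
=-k_I\langle Bv,g\rangle .
\]
So the regulator is $U=B\delta-k_pg$, $\dot\delta=S\delta-k_IB^*g$. As
$\dot E=(Bw-U)E$, the errors obey
\begin{equation}\label{eq:error}
\dot E=(k_pg+B\theta)E,\qquad \dot\theta=S\theta+k_IB^*g .
\end{equation}
Using (F1), write $E=\exp x$ with $x\in\g$ small, and put $\zeta=(x,\theta)$.
Then $e_i=-xy_i^r+O(|x|^2)$, so $g=-Hx+O(|x|^2)$, where $H:\g\to\g$ is the
symmetric operator defined by
\[
\langle x',Hx\rangle=\sum_{i}(x'y_i^r)^\top(xy_i^r).
\]
This operator is positive definite. Indeed, if all $xy_i^r$ vanish, then
$\ell(\exp sx)=0$ for every $s$, and Assumption~\ref{as:cost} gives $x=0$.

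For each initial state $p\in\W$ of the exosystem, $\zeta\equiv0$ solves
\eqref{eq:error}. The linearisation about this solution is
\begin{equation}\label{eq:linear}
\dot x=-k_pHx+B\theta,\qquad \dot\theta=S\theta-k_IB^*Hx,
\end{equation}
with $B$ evaluated at $X=X_d(t)X_r^{-1}$. Write its solutions as
$\Phi_p(t)\zeta(0)$.

\medskip\noindent\emph{Step 2: the linear system contracts in unit time.}
Use the norm given by $\|\zeta\|^2=\langle x,Hx\rangle+|\theta|^2/k_I$. Along
\eqref{eq:linear} the terms containing $B$ cancel and $\theta^\top S\theta=0$,
so
\[
\frac{d}{dt}\|\zeta\|^2=-2k_p|Hx|^2\le0 .
\]
If $\|\zeta(1)\|=\|\zeta(0)\|$, then $x\equiv0$ on $[0,1]$. There
\eqref{eq:linear} reduces to $C\theta=0$ and $\dot\theta=S\theta$, so
$\zeta(0)=0$ by observability. Hence the continuous function
$(p,\zeta)\mapsto\|\Phi_p(1)\zeta\|$ is less than $1$ everywhere on the
compact set $\W\times\{\|\zeta\|=1\}$. Let $\rho<1$ be its maximum.

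\medskip\noindent\emph{Step 3: so does the nonlinear system.}
Apply (F2) and Taylor's formula at $\zeta(0)=0$. As $[0,1]\times\W$ is
compact, there are $r_0,c>0$ such that every solution of \eqref{eq:error} with
$\|\zeta(0)\|\le r_0$ exists in the chart for $t\in[0,1]$ and satisfies
\[
\|\zeta(t)-\Phi_p(t)\zeta(0)\|\le c\,\|\zeta(0)\|^2
\qquad(0\le t\le1,\ p\in\W).
\]
Decrease $r_0$ until $\mu:=\rho+cr_0<1$. Then
$\|\zeta(1)\|\le\mu\|\zeta(0)\|$, and $\|\zeta(t)\|\le2\|\zeta(0)\|$ on
$[0,1]$. At time $1$ the exosystem is still in $\W$, so these bounds can be
iterated:
\[
\|\zeta(t)\|\le2\mu^{\lfloor t\rfloor}\|\zeta(0)\|\qquad(t\ge0).
\]
By (F1), $\|\zeta\|$ and $d$ are comparable near $\Ss$. This proves (a).

\medskip\noindent\emph{The unobservable case.}
Let $N=\{v:C\exp(St)v\equiv0\}\ne\{0\}$, and split $\theta=\theta_o+\theta_u$
with $\theta_o\in N^\perp$ and $\theta_u\in N$. The skew-symmetric matrix $S$
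preserves $N$, hence also $N^\perp$. Since $B$ vanishes on $N$, the range of
$B^*$ lies in $N^\perp$. Therefore $(E,\theta_o)$ solves \eqref{eq:error},
while $\dot\theta_u=S\theta_u$. The pair $(C,S)$ is observable on $N^\perp$,
so Steps 1--3 give the estimate of (a) for $|E-I|+|\theta_o|$. On the other
hand $|\theta_u|$ is constant, and it can be chosen nonzero and arbitrarily
small. As $C\theta=C\theta_o$, all claims in (b) follow.
\end{proof}

\begin{rem}
A footnote in \cite{dM} extends the result to actions that need not be linear.
The proof above covers any smooth left action on a submanifold of a Euclidean
space. Read $Ey$ as the action and $xy$ as its infinitesimal generator at $y$.
Define $g,\beta\in\g$ by
\[
\langle g,x\rangle=\sum_ie_i^\top(xy_i),\qquad
\langle\beta,x\rangle=-k_I\langle g,X^{-1}xX\rangle\qquad(x\in\g),
\]
which agrees with \eqref{eq:regulator} for the linear action. Then
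\eqref{eq:error} and the formula for $H$ are unchanged. The operator $H$
remains positive definite, because a zero of a generator is fixed by its flow.
\end{rem}

\section{The Case of $\SO(3)$}\label{sec:so3}

Let $\G=\SO(3)$ and $\mrp(a)=a_\times$, where $a_\times b=a\wedge b$. Write
$X=R$ and $U=\Omega_\times$. Then $Q=2I$ and
$\pr(e_iy_i^\top)=-\frac12(e_i\wedge y_i^r)_\times$, so \eqref{eq:regulator}
becomes
\begin{equation}\label{eq:so3}
\Omega=R^\top C\delta+\frac{k_p}{2}\sum_ie_i\wedge y_i^r,\qquad
\dot\delta=S\delta+k_IC^\top R\sum_ie_i\wedge y_i^r .
\end{equation}

\begin{cor}\label{cor:so3}
Suppose that two of the vectors $\mathring y_i$ are linearly independent and
that $(C,S)$ is observable. Fix $a>0$ and let $\W=\SO(3)\times\{|w|\le a\}$.
Then $\Ss$ is locally exponentially stable for the closed loop
\eqref{eq:plant}, \eqref{eq:so3}, with constants that may depend on $a$.
\end{cor}

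\begin{proof}
A rotation fixing two independent vectors also fixes their cross product, and
so is the identity. This gives Assumption~\ref{as:cost}. The set $\W$ is
compact, and it is invariant because $|w|$ is constant. Now apply
Theorem~\ref{thm:main}(a).
\end{proof}

For bounded $w$ and observable $(C,S)$, this recovers the local part of
\cite[Proposition~1]{dM} without the theorem of \cite{LP}. The calculation in
\cite{dM} is carried out for $C=I_3$, whereas Corollary~\ref{cor:so3} allows
any $m$. For example, the velocity $(\cos t,\,2\cos5t,\,3\cos7t)$ simulated in
\cite{dM} is generated by three planar oscillators, each observed through one
coordinate. This is an observable pair with $m=6$.

\section{Conclusion}

Under Assumptions~\ref{as:cost} and~\ref{as:compact}, the regulator of
\cite{dM} makes its target set locally asymptotically stable exactly when
$(C,S)$ is observable, and the convergence is then exponential. The proof
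needs only the linearised loop on one time interval. Like the original
theorem, the result gives no explicit size for the domain of attraction. The
almost global and backstepping propositions of \cite{dM} for $\SO(3)$ are
separate statements and are not treated here.

\end{document}
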